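# A Short Proof of the Guarantees for SquareχPO under Privacy and Corruption

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem of Zhou, Wu, Weng and Orabona (2025): SquareχPO achieves a single-policy concentrability guarantee when preference labels are both locally privatized and Huber-corrupted. The existing analysis passes from regression error to policy value through the theory of χPO. That passage uses a variational description of the learned policy, changes of measure, and a tail bound for the clipping event. We replace it by two inequalities between real numbers. One Chernoff bound then finishes the proof, for both orders of privacy and corruption and also for central differential privacy. The algorithms and assumptions are unchanged. The proof recovers the sharper corruption rates of Weng, He and Zhou (2026), and for $R_{\max}\ge1$ it lowers the factor $e^{2R_{\max}}/R_{\max}$ to $O(e^{R_{\max}})$.

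## 1 Introduction

Direct alignment methods such as DPO (Rafailov et al., 2023) fit a policy to preference data without training a separate reward model. Among them, χPO (Huang et al., 2024) competes with any policy that the data cover, even if other policies in the class are poorly covered. Zhou et al. (2025) showed that its square-loss variant, SquareχPO, keeps this property under privacy constraints and label corruption. Weng et al. (2026) later improved the dependence on the corruption level through a sharper regression lemma.

The analysis has a statistical part, which bounds a regression error, and a deterministic part, which converts that error into lost reward. For the second part, Zhou et al. invoke the proof of Huang et al. There one shows that the learned policy solves a regularized optimization problem, moves the error onto the comparator and the learned policy, and uses the regularizer to pay for the latter's concentrability.

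> **Q1.** Can the lost reward be bounded without this detour?

**Contribution 1.** It can, and every expectation can stay under the data distribution. The bounds $\log w\le w$ and $w\log w\ge w-1$ already force every policy with accurate implicit rewards to be good. Clipping is handled pointwise, by monotonicity.

On the statistical side, Zhou et al. expand the excess loss separately in three settings. The central setting also calls on the utility theorem for the exponential mechanism.

> **Q2.** Does one calculation suffice for all three settings?

**Contribution 2.** It does. Following a classical idea, we bound the probability that a fixed inaccurate policy is selected. The setting enters only through the range of the labels, their bias, and a temperature.

Appendices B and C contain the complete proof and invoke no earlier result beyond elementary calculus and probability. Appendix A credits the ideas we reuse.

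## 2 Preliminaries

### 2.1 Offline Alignment

Prompts follow a distribution $\rho$ and responses follow a reference policy $\pi_{\mathsf{ref}}$. As in Zhou et al., both give positive mass to every point. Unless indicated otherwise, $\mathbb E$ averages over $u=(x,a,b)$, where $x\sim\rho$ and $a,b\sim\pi_{\mathsf{ref}}(\cdot\mid x)$ independently. We write $\|f\|^2=\mathbb E[f(u)^2]$.

The unknown reward $r^\star$ takes values in $[0,R]$, where $R=R_{\max}>0$. Put
$$\Delta^\star(u)=r^\star(x,a)-r^\star(x,b).$$
The data consist of i.i.d. triples $u_1,\dots,u_n$ with labels $y_i$, which we encode as $\pm1$. In the Bradley–Terry model, $y_i=1$ with probability $\sigma(\Delta^\star(u_i))$, where $\sigma(t)=1/(1+e^{-t})$. Performance against a comparator $\pi^\star$ is measured by
$$\mathsf{SG}(\pi;\pi^\star)=J(\pi^\star)-J(\pi),\qquad J(\pi)=\mathbb E_{x\sim\rho,\,a\sim\pi(\cdot\mid x)}[r^\star(x,a)].$$

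### 2.2 The χPO Reparameterization

Fix $\beta>0$. Let $w_\pi(x,a)=\pi(a\mid x)/\pi_{\mathsf{ref}}(a\mid x)$ and $\phi(w)=w+\log w$. The implicit reward difference of $\pi$ is
$$\Delta_\pi(u)=\beta\phi(w_\pi(x,a))-\beta\phi(w_\pi(x,b)).$$
With $\operatorname{clip}_{2R}$ the projection onto $[-2R,2R]$, define
$$g(t)=2\sigma(\operatorname{clip}_{2R}(t))-1,\qquad h_\pi=g\circ\Delta_\pi,\qquad h^\star=g\circ\Delta^\star.$$
Since $|\Delta^\star|\le R$, the clean label $y_i$ has conditional mean $h^\star(u_i)$.

### 2.3 Robustness and Privacy in Preference Data

**Label corruption.** For $\alpha\in[0,1/2]$, $\alpha$-Huber corruption replaces label $i$, with probability $\alpha$, by a draw from an arbitrary law on $\{\pm1\}$. This law may depend on $i$ and on the triples.

**Local privacy.** Randomized response with parameter $\epsilon>0$ flips a label with probability $1/(1+e^\epsilon)$, which makes it $\epsilon$-locally private. It divides the label's mean by
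$$c(\epsilon)=\frac{e^\epsilon+1}{e^\epsilon-1}.$$

**The three settings.** In each setting, the labels are generated and processed independently given the triples. We call the observed labels $z_i\in\{\pm1\}$.

- $\mathsf{CTL}$: corruption comes first and randomized response second.
- $\mathsf{LTC}$: randomized response comes first and corruption second.
- $\mathsf{cDP}$: the labels are only corrupted, but the learner must be $\epsilon$-DP. That is, replacing one sample $(u_i,z_i)$ may change the probability of any output event by a factor of at most $e^\epsilon$.

## 3 Bradley–Terry Preference Model

Let $\Pi$ be a finite policy class. Both versions of SquareχPO use the loss
$$L(\pi)=\sum_{i=1}^n\big(h_\pi(u_i)-Y_i\big)^2,$$
with targets $Y_i$ specified below.

### 3.1 Local Model

> **Algorithm 1** (Zhou et al., 2025). Set $Y_i=c(\epsilon)z_i$ and return any $\hat\pi\in\arg\min_{\pi\in\Pi}L(\pi)$.

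#### 3.1.1 Theoretical Guarantees

We keep the two assumptions of the original theorem.

**Assumption 1 (Policy realizability).** $\Pi$ contains the maximizer $\pi^\star_\beta$, over all policies, of
$$J(\pi)-\beta\,\mathbb E[f(w_\pi(x,a))],\qquad f(w)=\tfrac12(w-1)^2+w\log w.$$
The expectation here equals $D_{\chi^2}(\pi\|\pi_{\mathsf{ref}})+D_{\mathsf{KL}}(\pi\|\pi_{\mathsf{ref}})$.

**Assumption 2 (Bounded implicit reward difference).** For some $V=V_{\max}\ge R$, every $\pi\in\Pi$ has $|\Delta_\pi|\le V$ everywhere. In particular, $w_\pi>0$.

The concentrability of $\pi$ is $\mathcal C^\pi=\mathbb E[w_\pi(x,a)^2]\ge1$. We take comparators with $\mathcal C^{\pi^\star}<\infty$, since the bounds are otherwise vacuous. Set
$$\kappa(\pi^\star)=e^{2R}\,\frac VR\sqrt{\mathcal C^{\pi^\star}},\qquad m=\min\{1,R\},\qquad K=\frac{4Ve^{R+m}}m.$$
Then $K\sqrt{\mathcal C^{\pi^\star}}\le4\kappa(\pi^\star)$. This is an equality for $R\le1$ and follows from $eR\le e^R$ for $R>1$.

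**Theorem 1.** *Let $\zeta\in(0,1)$ and*
$$\mathcal E^2=128\,c(\epsilon)^2\,\frac{\log(|\Pi|/\zeta)}n+\begin{cases}32\alpha^2&\text{under }\mathsf{CTL},\\[2pt] 32\,c(\epsilon)^2\alpha^2&\text{under }\mathsf{LTC}.\end{cases}$$
*If Assumptions 1 and 2 hold for the chosen $\beta$, then with probability at least $1-\zeta$ the output of Algorithm 1 satisfies, for every $\pi^\star$,*
$$\mathsf{SG}(\hat\pi;\pi^\star)\le\beta\,\mathcal C^{\pi^\star}+\frac{K^2\mathcal E^2}{4\beta}.\tag{1}$$
*For a given $\pi^\star$, the choice $\beta=K\mathcal E/(2\sqrt{\mathcal C^{\pi^\star}})$ therefore yields*
$$\mathsf{SG}(\hat\pi;\pi^\star)\le K\sqrt{\mathcal C^{\pi^\star}}\,\mathcal E\le4\kappa(\pi^\star)\,\mathcal E.\tag{2}$$
*In particular, up to absolute constants,*
$$\begin{aligned}
\mathsf{SG}_{\mathsf{CTL}}(\hat\pi;\pi^\star)&\lesssim\kappa(\pi^\star)\Big(c(\epsilon)\sqrt{\tfrac{\log(|\Pi|/\zeta)}n}+\sqrt\alpha\Big),\\
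\mathsf{SG}_{\mathsf{LTC}}(\hat\pi;\pi^\star)&\lesssim\kappa(\pi^\star)\Big(c(\epsilon)\sqrt{\tfrac{\log(|\Pi|/\zeta)}n}+\sqrt{\alpha\,c(\epsilon)}\Big).
\end{aligned}\tag{3}$$

**Comparison with prior guarantees.** Display (3) is the main theorem of Zhou et al. (2025). The last bound in (2), with corruption terms $\alpha$ and $c(\epsilon)\alpha$, is the improvement of Weng et al. (2026). For $R\ge1$, the middle bound in (2) has the factor $O(Ve^R)$ where both papers have $Ve^{2R}/R$.

**Interplay between privacy and corruption.** Corruption moves the mean of a label by at most $2\alpha$. Under $\mathsf{CTL}$, randomized response shrinks this shift by $c(\epsilon)$ and the learner scales it back. Under $\mathsf{LTC}$, the shift is only scaled up. This is the sole difference between the two orders in the proof of (1).

### 3.2 Central Model

> **Algorithm 2** (Zhou et al., 2025). Set $Y_i=z_i$ and draw $\hat\pi\in\Pi$ with probability proportional to $\exp(-\epsilon L(\pi)/8)$.

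**Theorem 2.** *Algorithm 2 is $\epsilon$-DP. Under $\mathsf{cDP}$ and Assumptions 1 and 2, conclusions (1) and (2) of Theorem 1 hold for its output with*
$$\mathcal E^2=\Big(128+\frac{16}\epsilon\Big)\frac{\log(|\Pi|/\zeta)}n+32\alpha^2.$$
*Thus, for the tuned $\beta$, with probability at least $1-\zeta$,*
$$\mathsf{SG}_{\mathsf{cDP}}(\hat\pi;\pi^\star)\lesssim\kappa(\pi^\star)\Big(\big(1+\tfrac1{\sqrt\epsilon}\big)\sqrt{\tfrac{\log(|\Pi|/\zeta)}n}+\alpha\Big).$$

**Comparison with prior guarantees.** This implies the central-model theorem of Zhou et al., which has $\sqrt\alpha$ in place of $\alpha$.

## 4 Key Techniques Highlight

The proof is the chain
$$\mathsf{SG}(\hat\pi;\pi^\star)-\beta\mathcal C^{\pi^\star}
\ \overset{\text{Lemma C.1}}{\le}\ \frac{\|\Delta_{\hat\pi}-\Delta^\star\|^2}{4\beta}
\ \overset{\text{Lemma C.2}}{\le}\ \frac{K^2\|h_{\hat\pi}-h^\star\|^2}{4\beta}
\ \overset{\text{Lemma B.1}}{\le}\ \frac{K^2\mathcal E^2}{4\beta}.\tag{4}$$
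The first two steps hold deterministically for every policy in $\Pi$.

The first step rests on one scalar inequality. For $v\ge0$ and $w>0$, the bounds $\log w\le w$ and $w\log w\ge w-1$ give
$$(v-w)\phi(w)\ \le\ 2vw-w^2+1-w\ =\ v^2-(v-w)^2+(1-w).\tag{5}$$
Take $v$ and $w$ to be the density ratios of the comparator and the learned policy. Then $v^2$ averages to $\mathcal C^{\pi^\star}$ and $1-w$ averages to zero. The reward error enters the suboptimality multiplied by $v-w$, so the negative square absorbs that factor. The concentrability of the learned policy never has to be considered.

The second step must invert $g$, which is flat outside $[-2R,2R]$. However, the true difference $\Delta^\star$ lies well inside that interval. The segment from $\Delta^\star$ to $\Delta_\pi$ therefore spends a fixed fraction of its length where the slope of $g$ is bounded below, and that fraction is enough.

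## 5 Discussion

The table compares our argument with that of Zhou et al., including the part they import from Huang et al. Lemma numbers for the latter refer to the February 2025 version.

| Earlier step | Replacement |
|---|---|
| The learned policy maximizes a regularized objective for its own implicit reward (Huang et al., Lemma F.2) | Inequality (5) |
| Changes of measure to $\pi^\star$ and $\hat\pi$ (their Lemma F.3), then absorption of $\mathcal C^{\hat\pi}$ | Not needed |
| Splitting on the clipping event, Cauchy–Schwarz and Markov's inequality, and a separate inversion of the sigmoid | One secant bound (Lemma C.2) |
| Freedman's inequality with three expansions of the excess loss | One Chernoff bound (Lemma B.1) |
| Utility theorem for the exponential mechanism | Not needed |

The first three rows are the main simplification, and they are independent of the improvement of Weng et al., which concerns the regression lemma. The last two rows are an economical use of a standard method.

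Zhou et al. also prove a separate theorem about an iterative algorithm for general preferences, and Weng et al. also treat adaptively collected data. We do not address these extensions.

## 6 Conclusion

The Bradley–Terry guarantees for SquareχPO follow from two scalar inequalities and one exponential moment. The argument covers local and central privacy together, gives explicit constants, and improves the dependence on the reward range.

## Appendix A. Additional Related Work

**Regularization and coverage.** The link $\phi$, and the insight that its linear part produces pessimism, are due to Huang et al. (2024). Lemma C.3 is their reparameterization identity, which builds on Rafailov et al. (2023) and Wang et al. (2024). We prove it only for completeness.

The closest relative of Lemma C.1 that we know is in Zhao et al. (2025). They show that a strongly convex $f$-divergence gives fast rates for the *regularized* objective with no coverage condition. The negative square in (5) expresses the same curvature. Our proof extracts it directly for the unregularized gap, without introducing an optimization problem for the learned policy.

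**Least squares and Gibbs sampling.** Lemma B.1 uses the usual Bernstein-type calculation for a finite class; see, for example, Foster and Rakhlin (2023). Bounding the selection probability of each candidate, and treating minimizers and Gibbs samplers through one exponential moment, are in the tradition of Barron and Cover (1991) and Zhang (2006). That corruption costs only $\alpha^2$ in the squared error was anticipated by Zhou et al. (2025) and proved for the local model by Weng et al. (2026). The privacy argument for Algorithm 2 is that of McSherry and Talwar (2007).

## Appendix B. A Generalization Bound for Least Squares with Biased Labels

**Lemma B.1.** *Let $u_1,\dots,u_n$ be i.i.d. copies of $u$. Given $u_{1:n}$, let $Y_1,\dots,Y_n$ be independent, with*
$$|Y_i|\le c,\qquad\big|\mathbb E[Y_i\mid u_{1:n}]-h^\star(u_i)\big|\le B$$
*for constants $c\ge1$ and $B\ge0$. Let the functions $h_\pi$, $\pi\in\Pi$, take values in $[-1,1]$, with $h_{\pi_0}=h^\star$ for some $\pi_0\in\Pi$. Suppose that, for some $0<\lambda\le1/(64c^2)$,*
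$$\mathbb P(\hat\pi=\pi\mid\text{data})\le e^{-\lambda(L(\pi)-L(\pi_0))}\qquad\text{for all }\pi\in\Pi.\tag{6}$$
*Then, with probability at least $1-\zeta$,*
$$\|h_{\hat\pi}-h^\star\|^2\le\frac{2\log(|\Pi|/\zeta)}{\lambda n}+8B^2.$$

*Proof.* Fix $\pi$ and put $d_i=h_\pi(u_i)-h^\star(u_i)$. Then $L(\pi)-L(\pi_0)=\sum_iU_i$, where
$$U_i=d_i\big(h_\pi(u_i)+h^\star(u_i)-2Y_i\big).$$
The hypotheses give
$$|U_i|\le4c|d_i|\le8c,\qquad\mathbb E[U_i\mid u_{1:n}]\ge d_i^2-2B|d_i|\ge\tfrac34d_i^2-4B^2.$$
In particular, $|\lambda U_i|\le1$ and $\lambda^2U_i^2\le\lambda d_i^2/4$. Since $e^{-t}\le1-t+t^2$ for $|t|\le1$,
$$\mathbb E[e^{-\lambda U_i}\mid u_{1:n}]\le1-\lambda\big(\tfrac12d_i^2-4B^2\big).$$
Multiply over $i$ and average over the independent $u_i$. By (6) and $1-t\le e^{-t}$,
$$\mathbb P(\hat\pi=\pi)\le\exp\Big(-\lambda n\big(\tfrac12\|h_\pi-h^\star\|^2-4B^2\big)\Big).$$
Each $\pi$ violating the claimed bound is thus selected with probability at most $\zeta/|\Pi|$. Summing over such $\pi$ finishes the proof. ∎

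## Appendix C. Additional Details on Section 3

We first bound the suboptimality of an arbitrary policy by the error of its implicit reward.

**Lemma C.1.** *If $|\Delta_\pi|\le V$, then for every comparator $\pi^\star$,*
$$\mathsf{SG}(\pi;\pi^\star)\le\beta\,\mathcal C^{\pi^\star}+\frac{\|\Delta_\pi-\Delta^\star\|^2}{4\beta}.$$

*Proof.* Write $v=w_{\pi^\star}(x,a)$ and $w=w_\pi(x,a)$. For each $x$, the ratio $w$ has mean one, so it takes a value at most one and a value at least one. Hence $|\phi(w)-1|\le V/\beta$. Thus $w$ and $\phi(w)$ are bounded, and all expectations below are finite.

Since $\mathbb E[v-w\mid x,b]=0$, terms depending only on $(x,b)$ integrate to zero against $v-w$. Therefore
$$\mathsf{SG}(\pi;\pi^\star)=\mathbb E[(v-w)\Delta^\star]=\mathbb E[(v-w)(\Delta^\star-\Delta_\pi)]+\beta\,\mathbb E[(v-w)\phi(w)].$$
By $pq\le\beta p^2+q^2/(4\beta)$, the first term is at most
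$$\beta\|v-w\|^2+\frac{\|\Delta_\pi-\Delta^\star\|^2}{4\beta}.$$
By (5), the second is at most $\beta\mathcal C^{\pi^\star}-\beta\|v-w\|^2$. Add the two bounds. ∎

The next lemma removes the sigmoid and the clipping at once.

**Lemma C.2.** *If $|s|\le R$ and $|t|\le V$, then $|t-s|\le K\,|g(t)-g(s)|$.*

*Proof.* The point $t'=s+\frac m{2V}(t-s)$ lies between $s$ and $t$. As $|t-s|\le2V$, it satisfies $|t'|\le R+m\le2R$. On $[-R-m,R+m]$ we have $g=2\sigma-1$, whose derivative at $z$ is
$$\frac{2e^{-|z|}}{(1+e^{-|z|})^2}\ge\tfrac12e^{-R-m}.$$
Since $g$ is nondecreasing on $\mathbb R$,
$$|g(t)-g(s)|\ge|g(t')-g(s)|\ge\tfrac12e^{-R-m}\cdot\frac m{2V}\,|t-s|=\frac{|t-s|}K.\qquad∎$$

We also verify the standard identity that makes the regression problem realizable.

**Lemma C.3.** *We have $\Delta_{\pi^\star_\beta}=\Delta^\star$, and hence $h_{\pi^\star_\beta}=h^\star$.*

*Proof.* The map $\phi$ is a continuous increasing bijection $(0,\infty)\to\mathbb R$ with $\phi(1)=1$. For each $x$, consider
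$$w(x,a)=\phi^{-1}\big((r^\star(x,a)-Z)/\beta\big).$$
Its mean under $\pi_{\mathsf{ref}}(\cdot\mid x)$ is continuous in $Z$, at least one at $Z=-\beta$, and at most one at $Z=R-\beta$. Choose $Z=Z(x)$ to make the mean one, so that $w\,\pi_{\mathsf{ref}}$ is a policy.

Since $f$ is strictly convex and $f'=\phi$, the value $w$ uniquely maximizes $t\mapsto(r^\star-Z)t-\beta f(t)$ on $[0,\infty)$. Take expectations and note that $\mathbb E[Zw_\pi]=\mathbb E[Z]$ for every policy $\pi$. This shows that $\pi^\star_\beta=w\,\pi_{\mathsf{ref}}$. Finally, $\beta\phi(w)=r^\star-Z$, and $Z(x)$ cancels in differences. ∎

**Proof of Theorems 1 and 2.** By Assumption 1 and Lemma C.3, we may apply Lemma B.1 with $\pi_0=\pi^\star_\beta$. Corruption moves the conditional mean of a $\pm1$ label by at most $2\alpha$, and randomized response divides that mean by $c(\epsilon)$. The conditions on $Y_i$ and the range of $\lambda$ are therefore met by the following parameters.

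| Setting | $c$ | $B$ | $1/\lambda$ |
|---|---|---|---|
| $\mathsf{CTL}$ | $c(\epsilon)$ | $2\alpha$ | $64\,c(\epsilon)^2$ |
| $\mathsf{LTC}$ | $c(\epsilon)$ | $2\,c(\epsilon)\alpha$ | $64\,c(\epsilon)^2$ |
| $\mathsf{cDP}$ | $1$ | $2\alpha$ | $64+8/\epsilon$ |

To check (6), let $X=L(\pi)-L(\pi_0)$. If $X\le0$, the right side of (6) is at least one. If $X>0$, Algorithm 1 never selects $\pi$. In that case Algorithm 2 selects $\pi$ with probability at most $e^{-\epsilon X/8}\le e^{-\lambda X}$, because its normalizing sum includes the weight of $\pi_0$.

Lemma B.1 now gives $\|h_{\hat\pi}-h^\star\|^2\le\mathcal E^2$ with probability at least $1-\zeta$. By Assumption 2, Lemma C.1 applies to $\hat\pi$, and Lemma C.2 applies at every $u$ with $s=\Delta^\star(u)$ and $t=\Delta_{\hat\pi}(u)$. This proves the chain (4), and hence (1). Substituting the stated $\beta$ gives (2).

For (3), use $\alpha\le\sqrt\alpha$ under $\mathsf{CTL}$. Under $\mathsf{LTC}$, use $c(\epsilon)\alpha\le\sqrt{c(\epsilon)\alpha}$ when $c(\epsilon)\alpha\le1$. When $c(\epsilon)\alpha>1$, the bound holds trivially because $\mathsf{SG}\le R\le\kappa(\pi^\star)$.

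Finally, each summand of $L$ in Algorithm 2 lies in $[0,4]$. Replacing one sample changes every weight $e^{-\epsilon L(\pi)/8}$, and hence their sum, by a factor of at most $e^{\epsilon/2}$. Each output probability changes by a factor of at most $e^\epsilon$, so the algorithm is $\epsilon$-DP. ∎
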